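# Choosing the Normal Dimension in Subspace-Constrained Quadratic Matrix Factorization: Minimax Rate and Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace-constrained quadratic matrix factorization fits $n$ points in $\mathbb R^D$ by a $d$-dimensional surface that bends in $s$ normal directions. We determine when $s$ can be learned, assuming an exactly quadratic surface, a fixed known $d$, and standard Gaussian noise. The sample spectrum reveals a normal direction only if its variance is at least of order $\sqrt{D/n}$. For well-conditioned latent coordinates whose tangent variance $\lambda$ exceeds a constant multiple of $\sqrt{D/n}$, we show that the minimax threshold has order $\min\{\sqrt{D/n},\ \sqrt D/(n\min(1,\lambda)^2)\}$. This is smaller by a factor of up to $\sqrt n$, and a spectral algorithm attains it.

For centered data with isotropic Gaussian latent coordinates and $D/n\to\gamma\in(0,\infty)$, we also find the constants. If $\lambda<\sqrt\gamma$, no vanishing curvature can be detected. If $\lambda>\sqrt\gamma$, the local experiment converges to a shifted Gaussian orthogonal ensemble of size $d(d+1)/2$, observed up to a rotation of the latent space. When the normal variances stay below $\lambda$, we obtain an optimal test of flatness, a sharp threshold for selecting a bounded $s$ as $n\to\infty$ and then $d\to\infty$, and the best $s$ for one-pass denoising.

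## 1. Introduction

Every matrix factorization requires a choice of rank. For linear factorization under Gaussian noise, this choice is governed by the Baik–Ben Arous–Péché (BBP) transition: a factor produces an outlying eigenvalue when its variance exceeds $\sqrt{D/n}$ times the noise variance [7, 8].

Zhai and Li [1] introduced subspace-constrained quadratic matrix factorization (SQMF), which fits data by
$$f(\tau)=c+U\tau+V\mathcal A(\tau,\tau),\qquad [U,V]^T[U,V]=I_{d+s}.$$
Here $s$ is the number of normal directions spanned by the second fundamental form. They found that $s$ strongly affects performance, and left its optimal selection and the non-asymptotic statistics of the model open.

Put $p=d(d+1)/2$. Let $\psi(\tau)\in\mathbb R^p$ have the entries $(\tau_a^2-1)/\sqrt2$ and $\tau_a\tau_b$ for $a<b$. With the noise scaled to unit variance, the SQMF model reads
$$x_i=c+\sqrt\lambda\,U\tau_i+B\psi(\tau_i)+z_i,\qquad U^TU=I_d,\quad U^TB=0,\tag{1}$$
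where $z_1,\dots,z_n$ are independent $N(0,I_D)$ vectors and $D>d$. The quantities $c,U,B,\tau_i$ are unknown, and the target is $s=\operatorname{rank}B$. We call the eigenvalues $\theta_1\ge\dots\ge\theta_p$ of $B^TB$ the *normal variances*. For a patch of radius $r$ and noise level $\sigma$, we have $\lambda=r^2/\sigma^2$ and $\theta_k=2r^4\kappa_k^2/\sigma^2$. Here the $\kappa_k$ are the singular values of $\mathcal A$ as a map on symmetric matrices.

One can select $s$ by counting outlying eigenvalues and subtracting $d$. This ignores that the normal coordinates are functions of the tangent coordinates. We measure how much that dependence helps when the tangent coordinates must themselves be learned. There are four results.

1. For deterministic, well-conditioned $\tau_i$ and $\lambda\ge C\sqrt{D/n}$, we find the minimax threshold up to constants (Theorem 1). No upper bound on the curvature is needed.
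2. For Gaussian $\tau_i$, $c=0$ and $D/n\to\gamma$, the threshold drops from order $1$ to order $n^{-1/2}$ as $\lambda$ crosses $\sqrt\gamma$. Above that point, one $p\times p$ matrix is asymptotically sufficient for weak curvature (Theorem 2).
3. In the same setting, with $\lambda>\sqrt\gamma$, bounded $s$ and normal variances below $\lambda$, the sharp threshold as $n\to\infty$ and then $d\to\infty$ is
$$\theta_{\rm crit}=\frac{\sqrt{pD}}{n\rho^2},\qquad \rho=\frac{\lambda^2-\gamma}{\lambda^2+\lambda}\tag{2}$$
(Corollary 2).
4. In that setting, for fixed $d$, a normal direction improves one-pass reconstruction when its variance exceeds the much larger value $\gamma/\rho^2$, and harms it below that value (Corollary 3).

### 1.1 Related works

#### 1.1.1 Rank Selection in Matrix Factorization

Eigenvalue rules for linear factorization are studied in [10, 11]. Likelihood ratios below the BBP threshold are analyzed in [12, 13], and we use the second-moment method as in [13].

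If the $\tau_i$ were observed, (1) would be a reduced-rank regression. Its rank tests and likelihood ratios are well understood [14, 15, 16], and projected PCA [17] exploits observed covariates in a similar way. The scale $\sqrt{pD}/n$ is the familiar one in that setting. Our results show when it survives without covariates, and identify $\rho^{-2}$ as the exact price in the Gaussian case.

#### 1.1.2 Nonlinear Factors and Manifold Fitting

Quadratic factorization was proposed in [2], and recent variants of SQMF appear in [3, 4]. Rates for the second fundamental form are known under small bounded noise [5], and under Gaussian noise in fixed ambient dimension [6]. Multiscale SVD [18] reads curvature from local covariance eigenvalues.

Regressing on squares of fitted values goes back to Tukey [19] and, in factor analysis, to McDonald [20]. Bardone and Goldt [21] showed that dependence between latent variables speeds up the recovery of hidden directions. Bayes errors for low-rank models at constant signal strength are computed in [22]. Those results concern the recovery of directions. Our threshold lies far below the level $\theta\asymp D/n$ that recovery needs even when the $\tau_i$ are known. We know of no earlier minimax rate or limit experiment for $s$.

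Our algorithm borrows Gaussian data fission [23]. The proof of Theorem 2 uses two independent posterior draws, a standard device from spin glass theory.

### 1.2 Paper Organization

Section 2 gives the algorithm and the minimax rate. Section 3 gives the sharp asymptotic theory, and Section 4 applies it. The proofs are in the Appendix.

### 1.3 Notation

**Table 1: List of symbols.**

| Symbol | Description |
|---|---|
| $X,Z,\Phi$ | Matrices with columns $x_i,z_i,\tau_i$; the signal is $M=X-Z$ |
| $p,q$ | $p=d(d+1)/2$ and $q=d+p$ |
| $\Psi(T)$ | $\psi$ applied to each column of $T\in\mathbb R^{d\times n}$; $\Psi=\Psi(\Phi)$ |
| $\zeta(T)$ | The stacked matrix $[T;\Psi(T)]$ with its rows centered; $\zeta=\zeta(\Phi)$ |
| $\pi(O)$ | The orthogonal matrix with $\psi(O\tau)=\pi(O)\psi(\tau)$, for $O\in O(d)$ |
| $\Xi_k$ | A $k\times k$ GOE matrix, with variance $1$ off the diagonal and $2$ on it |

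We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius product, $\sigma_k(\cdot)$ for singular values, and $\Rightarrow$ for convergence in law. A subscript $c$ denotes row centering. A centered $D\times n$ matrix is regarded as a $D\times(n-1)$ matrix acting on $\mathbf 1^\perp$.

## 2. Selecting the Normal Dimension

### 2.1 Algorithm

For an $a\times b$ matrix $Y$, let $N_t(Y)$ count its singular values above $\sqrt a+\sqrt b+t$. The algorithm makes two copies of the data with independent noise. It learns quadratic features from one copy and regresses the other on them.

**Table 2: The selection algorithm.** The input is $X$, $d$ and a level $\alpha\in(0,1)$. Set $t=\sqrt{2\log(12/\alpha)}$.

| Step | Operation |
|---|---|
| 1 | Draw a standard Gaussian matrix $Z'$ and set $X^\pm=(X\pm Z')_c/\sqrt2$. |
| 2 | Compute the leading $\min(q,\operatorname{rank}X^+)$ right singular vectors $e_a$ of $X^+$. |
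| 3 | Let the columns of $F$ be an orthonormal basis for the span of the $e_a$ and their centered entrywise products $e_a\circ e_b$, $a\le b$. |
| 4 | Return $\hat s=\big(\max\{N_t(X_c),\,N_t(X^-F)\}-d\big)_+$. |

For fixed $d$, the cost is $O(nD\min(n,D))$. The algorithm does not use $\lambda$.

### 2.2 Theoretical Properties

We first record a standard consequence of Gaussian concentration.

**Lemma 1.** *Let $Y=A+Z$ be $a\times b$, with $A$ deterministic of rank $r$ and $Z$ standard Gaussian. There is a constant $C_t$ such that, with probability at least $1-3e^{-t^2/2}$:*

*(i) $N_t(Y)\le r$, with equality if $\sigma_r(A)^2>C_t\sqrt{ab}$.*

*(ii) If $b\le a$ and $P$ projects onto the leading $k\ge r$ right singular vectors of $Y$, then $\|A(I-P)\|^2\le C_t\sqrt{ab}$.*

The matrix $X^-F$ has a bounded number of columns, so its noise floor is $\sqrt D$, against $\sqrt{nD}$ for $X_c$. The main task is to show that the learned features retain enough signal.

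Call $\Phi$ *$K$-regular* if
$$\frac1n\sum_i|\tau_i|^8\le K,\qquad \frac1n\zeta\zeta^T\succeq K^{-1}I_q .$$
Let $\mathcal C(\lambda,\theta)$ be the class of models (1) with $K$-regular $\Phi$ in which every nonzero normal variance is at least $\theta$. Define
$$\theta_*=\min\Big\{\sqrt{D/n},\ \frac{\sqrt D}{n\mu^2}\Big\},\qquad \mu=\min(1,\lambda).$$

**Theorem 1.** *(a) In every model (1), $\mathbb P(\hat s>s)\le\alpha$. There is $C=C(d,K,\alpha)$ such that, if $\lambda\ge C\sqrt{D/n}$ and $\theta\ge C\theta_*$, then $\mathbb P(\hat s=s)\ge1-\alpha$ throughout $\mathcal C(\lambda,\theta)$.*

*(b) There are $c_0,K_0,n_0>0$, depending only on $d$, for which the following holds when $K\ge K_0$ and $n\ge n_0$. If $\theta\le c_0\theta_*$, every selector errs with probability at least $1/3$ somewhere in $\mathcal C(\lambda,\theta)$. If $\lambda\le c_0\sqrt{D/n}$, the same is true for all $\theta\le c_0\sqrt{D/n}$.*

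For patches with $r\ge\sigma$ that meet the condition on $\lambda$, the smallest visible curvature is therefore of order $\sigma D^{1/4}/(r^2\sqrt n)$. Counting eigenvalues gives $n^{1/4}$ in place of $\sqrt n$.

## 3. Sharp Asymptotic Properties

Sections 3 and 4 use the following setting.

**(G)** The numbers $d$ and $\lambda$ are fixed, $D/n\to\gamma\in(0,\infty)$, and $c=0$. The $\tau_i$ are independent $N(0,I_d)$ vectors, independent of $Z$.

Let $\widehat P$ project onto the leading $d$ right singular vectors of $X$. Let the rows of $\widehat\Phi/\sqrt n$ be a uniformly random orthonormal basis of its range. Define
$$\Delta=X^TX-DI_n,\qquad W(T)=\frac{\Psi(T)\,\Delta\,\Psi(T)^T}{n\sqrt D},\qquad \widehat W=W(\widehat\Phi).$$
The eigenvalues $\ell_1\ge\dots\ge\ell_p$ of $\widehat W$ do not depend on the chosen basis.

The law of $X^TX$ depends on $(U,B)$ only through
$$H=\frac{n}{\sqrt D}\,B^TB .$$
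Let $\mathbb P_H$ be the law of $X$ when $B=V(\sqrt D\,H/n)^{1/2}$ and $[U,V]$ is a uniformly random $D\times q$ orthonormal frame. This is a prior on (1), so lower bounds under $\mathbb P_H$ apply to all procedures.

**Theorem 2.** *Assume (G).*

*(a) Let $\lambda>\sqrt\gamma$, let $\rho$ be as in (2), and fix $H\succeq0$. Under $\mathbb P_0$, we have $\widehat W\Rightarrow\Xi_p$ and*
$$\frac{d\mathbb P_H}{d\mathbb P_0}=\int_{O(d)}\exp\Big(\frac{\rho^2}{2}\big\langle H,\pi(O)\widehat W\pi(O)^T\big\rangle-\frac{\rho^4}{4}\|H\|_F^2\Big)\,dO+o_P(1).\tag{3}$$
*Hence the experiments $\{\mathbb P_H\}$ converge weakly, in Le Cam's sense, to the observation of $\rho^2H+\Xi_p$ conjugated by $\pi(O)$, where $O$ is an unobserved Haar rotation.*

*(b) Let $\lambda<\sqrt\gamma$. For every sequence with $\|B\|\to0$, the total variation distance between $\mathbb P_H$ and $\mathbb P_0$ tends to zero.*

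By part (a), no procedure extracts asymptotically more information about weak curvature than $\widehat W$ contains. This includes exact minimization of the SQMF objective. The next theorem allows weak and strong normal directions to occur together.

**Theorem 3.** *Assume (G), $\lambda>\sqrt\gamma$, and $\|B\|^2\le\bar\theta$ for a fixed $\bar\theta<\lambda$. Suppose the ordered eigenvalues $h_{n,k}$ of $H$ tend to limits $h_k\in[0,\infty]$, of which exactly $r$ are infinite. Then $\ell_k/h_{n,k}\to\rho^2$ in probability for $k\le r$. Moreover, $(\ell_{r+1},\dots,\ell_p)$ converges in law to the ordered eigenvalues of*
$$\rho^2\operatorname{diag}(h_{r+1},\dots,h_p)+\Xi_{p-r}.$$

The noise level need not be known here. Indeed $\hat\sigma^2=\|X\|_F^2/(nD)=1+O_P(1/n)$, so replacing $X$ by $X/\hat\sigma$ changes $\widehat W$ by $O_P(n^{-1/2})$.

## 4. Applications

In this section we assume (G), $\lambda>\sqrt\gamma$ and $\|B\|^2\le\bar\theta$, for a fixed $\bar\theta\in(0,\lambda)$.

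### 4.1 Testing Flatness

Let $F_0$ be the standard normal distribution function, and let $z_\alpha=F_0^{-1}(1-\alpha)$.

**Corollary 1.** *Fix $h>0$, and test $B=0$ against $\|B\|_F^2\ge h\sqrt D/n$. The test that rejects when $\operatorname{tr}\widehat W>z_\alpha\sqrt{2p}$ has asymptotic level $\alpha$. Its worst-case power tends to*
$$F_0\big(\rho^2h/\sqrt{2p}-z_\alpha\big).$$
*No test of asymptotic level $\alpha$ has larger limiting worst-case power.*

### 4.2 Recovering the Normal Dimension

Fix $s_0\ge1$. Let $\mathcal R_{n,d}(u)$ be the minimax probability of misidentifying $s$ among the models with $s\le s_0$ whose nonzero normal variances lie in $[u\,\theta_{\rm crit},\bar\theta]$.

**Corollary 2.** *If $0<u<1$, then for every $d$,*
$$\liminf_{n\to\infty}\mathcal R_{n,d}(u)\ge\tfrac14\sqrt{1-u^2}.$$
*If $u>1$, then*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathcal R_{n,d}(u)=0 .$$
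*The latter limit is attained by $\#\{k:\ell_k>b\sqrt p\}$, for any fixed $b\in(2,u+1/u)$.*

### 4.3 Refining Noisy Data

Let $a_1,\dots,a_p$ be the ordered eigenvectors of $\widehat W$. Let $P_k$ project onto the span of $\Psi(\widehat\Phi)^Ta_j$, $j\le k$. The *one-pass fit* with $k$ normal directions is
$$\widehat M_k=X\widehat P+X(I-\widehat P)P_k .$$
Its two terms have orthogonal column spaces, so it has the SQMF form.

**Corollary 3.** *For $0\le k\le p$,*
$$\frac1n\|\widehat M_k-M\|_F^2=\frac1n\|\widehat M_0-M\|_F^2-\sum_{j\le k}(\rho^2\theta_j-\gamma)+o_P(1).$$
*The choice $k=\#\{j:\ell_j>\sqrt D\}$ minimizes this loss over $k$, up to $o_P(1)$.*

The same eigenvalues thus serve two purposes. A cutoff just above $2\sqrt p$ identifies the geometry when $d$ is large, and the cutoff $\sqrt D$ selects the directions worth fitting.

## 5. Conclusion

Once the tangent directions are visible in the spectrum, the number of normal directions can be recovered far below the BBP threshold. We have found the minimax rate for regular latent coordinates, and the exact limit experiment for isotropic Gaussian ones.

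Several restrictions remain. The surface is exactly quadratic, $d$ is known, and the noise is isotropic Gaussian. The constants in Theorem 1 depend on $d$, and the upper bound in Corollary 2 uses an iterated limit. Sharp constants for other latent laws, for $d$ growing as a power of $n$, and at $\lambda=\sqrt\gamma$ are not determined here.

## Appendix

### A. Standard Facts

**(F1)** A coordinate $w$ of a uniform unit vector in $\mathbb R^m$ is symmetric, and its even moments are at most those of $N(0,1/m)$. Hence
$$\mathbb Ee^{aw}\le e^{a^2/2m},\qquad \mathbb Ee^{bmw^2}\le(1-2b)^{-1/2}\quad(0\le b<1/2).$$
A uniform $m\times k$ frame $V$ is the polar factor of a standard Gaussian matrix $G$. We have $\mathbb E[G\mid V]=\kappa_mV$, with $\kappa_m\sim\sqrt m$ for fixed $k$. Thus $\mathbb Ef(V)\le\mathbb Ef(G/\kappa_m)$ for convex $f$.

**(F2)** Suppose a compact group preserves the joint law of $(A,T)$. Then the conditional law of $A$ given $T$ is invariant under the stabilizer of $T$. If a $k\times m$ matrix $T$, with $k\le m$, is invariant in law under right rotations, it can be represented as $(TT^T)^{1/2}(NN^T)^{-1/2}N$. Here $N$ is standard Gaussian and independent of $TT^T$.

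**(F3)** [8] Let $D/n\to\gamma$. Add to $Z$ a matrix of bounded rank whose squared singular values, divided by $n$, tend to $\nu_1\ge\nu_2\ge\cdots$. The $k$-th squared singular value of the sum, divided by $n$, tends in probability to $(1+\nu_k)(1+\gamma/\nu_k)$ if $\nu_k>\sqrt\gamma$, and to $(1+\sqrt\gamma)^2$ otherwise. In the first case, the squared projection of the $k$-th right singular vector onto the signal's right singular space for $\nu_k$ tends to $(\nu_k^2-\gamma)/(\nu_k^2+\nu_k)$.

### B. Proof of Lemma 1

By transposition, assume $b\le a$. Put $u=\sqrt b+t$, and let $P_A$ project onto the column space of $A$. By [24], with the stated probability all singular values of $Z$ lie in $[\sqrt a-u,\sqrt a+u]$, and $\|P_AZ\|\le2u$. In particular $N_t(Y)\le r$.

We have $\pm(A^TZ+Z^TA)\preceq\frac12A^TA+2Z^TP_AZ$. With $\omega=2u\sqrt a+9u^2$, this gives
$$\tfrac12A^TA-\omega I\preceq Y^TY-aI\preceq\tfrac32A^TA+\omega I.$$
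If $\sigma_r(A)^2>4\omega$, then $\sigma_r(Y)^2>a+\omega\ge(\sqrt a+u)^2$, which proves (i). For a unit vector $v\in\ker P$,
$$\tfrac12|Av|^2-\omega\le\sigma_{k+1}(Y)^2-a\le\omega,$$
which proves (ii). In both cases $4\omega\le C_t\sqrt{ab}$. ∎

### C. Proof of Theorem 1

**Part (a).** Constants $c',C'$ depend only on $d,K,\alpha$ and may change between lines. Write $X^\pm=M'+Z^\pm$, where
$$M'=[\sqrt\lambda U,B]\,\zeta/\sqrt2$$
and $Z^\pm$ are independent standard Gaussian matrices on $\mathbf 1^\perp$. Apply Lemma 1 to $X_c$, to $X^+$ (transposed if $D<n-1$), and to $X^-F$ conditionally on $X^+$. The total failure probability is at most $3\alpha/4$. Each signal has rank at most $d+s$, so $\hat s\le s$. We choose $C'$ so that the remaining random bounds below fail with total probability at most $\alpha/4$.

Regularity and $U^TB=0$ give $\sigma_{d+s}(M_c)^2\ge n\min(\lambda,\theta)/K$. Hence $N_t(X_c)=d+s$ whenever $\min(\lambda,\theta)\ge C'\sqrt{D/n}$. This settles the case $\theta_*=\sqrt{D/n}$. Since $\theta_*\ge\sqrt D/n$, it also settles bounded $n$. We may therefore assume that $n$ is large and $\theta_*=\sqrt D/(n\mu^2)$, so that $n\mu^2\ge\sqrt n$.

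*Step 1: the scores contain a noisy copy of $\Phi_c$.* Let $P$ and $P'$ be the right and left singular projectors from Step 2 of the algorithm. Define
$$T=\sqrt{2/\lambda}\;U^TX^+P=\sqrt{2/\lambda}\;U^TP'X^+ .$$
The rows of $\zeta(T)$ lie in the range of $F$. Also $\sqrt{2/\lambda}\,U^TM'=\Phi_c$ and $\|U^TZ^+\|\le C'\sqrt n$, so $\|T\|^2\le C'n/\mu$.

Let $P_\zeta$ project onto the row space of $\zeta$. The two formulas for $T$ give
$$\begin{aligned}\sqrt{\lambda/2}\,(TP_\zeta-\Phi_c)&=-U^TM'(I-P)P_\zeta+U^TZ^+PP_\zeta\\&=-U^T(I-P')M'+U^TP'Z^+P_\zeta .\end{aligned}$$
If $D\ge n-1$, use the first line. Otherwise use the second, together with $\|Z^+P_\zeta\|\le C'\sqrt D$. In either case Lemma 1(ii) bounds the norm by $C'(nD)^{1/4}$. Therefore
$$T=\Phi_c+E\zeta+N,\qquad \|E\|\le C'(D/n)^{1/4}\lambda^{-1/2}\le C'C^{-1/2},$$
where $N=T(I-P_\zeta)$ and $\|N\|^2\le C'n/\mu$.

*Step 2: the features retain the signal.* Let $P^\perp$ project onto the orthogonal complement of $\mathbf 1$ and the rows of $\zeta$. Its rank is $m=n-1-q$. Rotations of this complement preserve the law of $X^+$. So, given $E$ and $NN^T$, the matrix $N$ is rotation invariant there.

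For a uniform unit vector $v$ in that space, a vector $g$ and a symmetric matrix $A$,
$$\mathbb E(g^Tv)^2\le\frac{|g|^2}m,\qquad \mathbb E(v^TAv)^2\le\frac{(\operatorname{tr}P^\perp A)^2+2\|A\|_F^2}{m^2},\qquad \mathbb Ev_i^4\le\frac3{m^2}.$$
Expand the entries of $\zeta(T)\zeta^T$. The terms linear in $N$ have coefficient vectors with $|g|^2\le C'n$, by the eighth-moment bound. The terms quadratic in $N$ involve a diagonal matrix $A$ formed from a row of $\zeta$. This matrix has trace zero, so $|\operatorname{tr}P^\perp A|\le\sqrt{q+1}\,\|A\|_F\le C'\sqrt n$. Polarization and Markov's inequality give
$$\frac1n\big\|\zeta(T)\zeta^T-\zeta(\Phi_c)\zeta^T\big\|\le C'\Big(C^{-1/2}+\frac1{\mu\sqrt n}\Big),\qquad \|\zeta(T)\|^2\le\frac{C'n}{\mu^2}.$$

The mean of the $\tau_i$ is bounded, so $\zeta(\Phi_c)=L\zeta$ with $\|L^{-1}\|\le C'$. For large $C$ and $n$, it follows that $\sigma_q(\zeta(T)\zeta^T)\ge c'n$. Since $\zeta(T)\zeta^T=\zeta(T)FF^T\zeta^T$, we obtain $\sigma_q(\zeta F)^2\ge c'n\mu^2$.

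Both $\lambda$ and $\theta$ are at least $C\theta_*$, so
$$\sigma_{d+s}(M'F)^2\ge c'\min(\lambda,\theta)\,n\mu^2\ge c'C\sqrt D .$$
The number of columns of $F$ is bounded. For large $C$, Lemma 1(i) gives $N_t(X^-F)=d+s$.

**Part (b).** Take $c=0$, and draw the $\tau_i$ uniformly from $[-\sqrt3,\sqrt3]^d$. For suitable $K_0$ and $n_0$, the matrix $\Phi$ is regular with probability at least $0.95$. Let $g(\tau)=(\tau_1^2-1)/\sqrt2$, which is bounded, even and centered.

Compare $B=0$ with $B\psi(\tau)=\sqrt\theta\,g(\tau)v$, where $v$ is a uniform unit vector in $U^\perp$. It suffices to bound the total variation distance by $0.1$, since the two worst-case errors then sum to at least $0.8$.

First fix $U$. Put $y=\sqrt\lambda\,\tau_1+z$ with $z\sim N(0,1)$, and $\eta=\mathbb E\big(\mathbb E[g\mid y]^2\big)$. We claim that $\eta\le C'\mu^2$. This is clear for $\lambda\ge1$. For $\lambda\le1$,
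$$\mathbb E[g\mid y]=\frac{\mathbb E_\tau\, g(\tau)\big(e^{-\lambda\tau_1^2/2}\cosh(\sqrt\lambda\tau_1y)-1\big)}{\mathbb E_\tau\, e^{-\lambda\tau_1^2/2}\cosh(\sqrt\lambda\tau_1y)} .$$
The denominator is at least $e^{-3/2}$. The numerator is at most $C'\lambda(1+y^2)e^{\sqrt3|y|}$ in absolute value. The claim follows.

Let $\tau,\tau'$ be conditionally independent copies given $y$, and let $w=v^Tv'$ for an independent copy $v'$. The Gaussian second-moment identity and Hoeffding's lemma give
$$1+\chi^2=\mathbb E_w\big(\mathbb E\,e^{\theta w\,g(\tau)g(\tau')}\big)^n\le\mathbb E_w\,e^{\,n\theta\eta w+2n\theta^2w^2}.$$
When $\theta\le c_0\theta_*$, we have $n\theta\eta\le C'c_0\sqrt D$ and $n\theta^2\le c_0^2D$. By (F1), $\chi^2$ is as small as required for small $c_0$.

For the last assertion, let $Q=[U,v]$ be a uniform frame, and compare each hypothesis with pure noise. Put $\xi=(\sqrt\lambda\tau,\sqrt\theta g(\tau))$, with $\theta=0$ under the null. For independent copies $Q',\xi'$,
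$$1+\chi^2=\mathbb E_{Q,Q'}\big(\mathbb E\,e^{\xi^TQ^TQ'\xi'}\big)^n\le\mathbb E\,e^{C'n(\lambda+\theta)^2\|Q^TQ'\|_F^2}.$$
Apply Hölder's inequality over the entries of $Q^TQ'$, and then (F1). Both divergences are small when $\lambda,\theta\le c_0\sqrt{D/n}$. ∎

### D. Three Lemmas under (G)

Throughout this section, $\lambda>\sqrt\gamma$ and $\|B\|^2\le\bar\theta<\lambda$. The matrix $\Delta$ differs from $Z^TZ-DI$ by a matrix of bounded rank and norm $O_P(n)$. Hence
$$\|\Delta\|=O_P(n),\qquad \operatorname{tr}\Delta=O_P(n),\qquad \|\Delta\|_F^2=n^2D\,(1+o_P(1)).\tag{4}$$

**Lemma 2.** *Let a subspace $\mathcal E\subset\mathbb R^n$ of bounded dimension and a $k\times n$ matrix $\Gamma$ be measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the law of $\Delta$ is invariant under conjugation by orthogonal maps fixing $\mathcal E$ pointwise. Suppose also that $\Gamma\Gamma^T/n\to\Sigma$ in probability and $\|\Gamma P_{\mathcal E}\|=O_P(1)$. Then*
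$$\frac{\Gamma\Delta\Gamma^T}{n\sqrt D}\Rightarrow\Sigma^{1/2}\,\Xi_k\,\Sigma^{1/2}.$$
*Moreover, $\Gamma\Delta v=O_P(n|v|)$ for every $\mathcal G$-measurable $v\in\mathcal E$.*

*Proof.* Split $\Gamma=\Gamma_\parallel+\Gamma_\perp$ along $\mathcal E\oplus\mathcal E^\perp$. By invariance, we may rotate $\Gamma_\perp$ by an independent Haar rotation of $\mathcal E^\perp$. By (F2), it then becomes $(\Sigma^{1/2}+o_P(1))N$, where $N$ is standard Gaussian on $\mathcal E^\perp$ given $(\mathcal G,\Delta)$.

This proves the last assertion. It also shows that the terms of $\Gamma\Delta\Gamma^T$ containing $\Gamma_\parallel$ are $O_P(n)$.

The compression of $\Delta$ to $\mathcal E^\perp$ still satisfies (4). If its eigenvalues are $\delta_j$, then
$$N\Delta N^T=\sum_j\delta_j(g_jg_j^T-I_k)+O_P(n)$$
with independent $g_j\sim N(0,I_k)$. Since $\max_j|\delta_j|=o_P(n\sqrt D)$, Lindeberg's theorem applies conditionally and gives the limit. ∎

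We use one consequence repeatedly. If $\Sigma=R\otimes I$ for a correlation matrix $R$, the diagonal blocks of the limit are jointly Gaussian GOE matrices with correlations $R_{ab}^2$.

Next define the aligned scores
$$\widetilde\Phi=(\Phi\widehat P\Phi^T/n)^{-1/2}\Phi\widehat P,\qquad \widetilde\Psi=\Psi(\widetilde\Phi).$$
They differ from $\widehat\Phi$ by an element of $O(d)$, so $W(\widetilde\Phi)$ and $\widehat W$ have the same eigenvalues.

**Lemma 3.** *There are numbers $\rho_n\to\rho$ such that the Gram matrix of the rows of $[\Phi;\widetilde\Phi;\Psi;\widetilde\Psi]/\sqrt n$ equals*
$$\left(\begin{bmatrix}1&\sqrt{\rho_n}\\ \sqrt{\rho_n}&1\end{bmatrix}\otimes I_d\right)\oplus\left(\begin{bmatrix}1&\rho_n\\ \rho_n&1\end{bmatrix}\otimes I_p\right)+O_P(n^{-1/2}).$$

*Proof.* Passing to subsequences, assume that the singular values of $B$ converge. Put $\Omega=[\Phi;\Psi]$ and $\Omega_0=(\Omega\Omega^T/n)^{-1/2}\Omega$. Then $\|\Omega-\Omega_0\|=O_P(1)$. Thus $X_0=[\sqrt\lambda U,B]\Omega_0+Z$ satisfies $\|X-X_0\|_F=O_P(1)$.

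By (F3), the $d$-th and $(d+1)$-th singular values of $X/\sqrt n$ have distinct limits. Apply an even Lipschitz cutoff separating these limits to the symmetric dilation of $X/\sqrt n$, and call the $n\times n$ diagonal block $\chi(X)$. Then $\chi(X)=\widehat P$ with probability tending to one. The map $\chi$ is $C/\sqrt n$-Lipschitz in Frobenius norm. The Gaussian Poincaré inequality therefore gives
$$\Omega\widehat P\Omega^T/n=\mathbb E\big[\Omega_0\chi(X_0)\Omega_0^T/n\mid\Phi\big]+O_P(n^{-1/2}).$$

The expectation is deterministic, by rotation invariance of $Z$. Rotating the columns of $U$ and the first $d$ rows of $\Omega_0$ together leaves the signal unchanged. Hence the expectation commutes with $O\oplus I_p$ for every $O\in O(d)$. Its first block row is thus $(\rho_nI_d,0)$, and $\rho_n\to\rho$ by (F3). Consequently
$$\widetilde\Phi\,\Omega^T/n=(\sqrt{\rho_n}I_d,0)+O_P(n^{-1/2}).$$

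Given $\Phi$ and $\widetilde\Phi\Omega^T$, the component of $\widetilde\Phi$ orthogonal to the rows of $\Omega$ is rotation invariant in that complement. By (F2) and $\widetilde\Phi\widetilde\Phi^T=nI$, we may write
$$\widetilde\Phi=\sqrt{\rho_n}\,\Phi+\sqrt{1-\rho_n}\,N+E\,[\Phi;\Psi;N],\qquad E=O_P(n^{-1/2}),$$
where $N$ is standard Gaussian and independent of $\Phi$.

Every Gram entry is now a polynomial in $E$ and empirical Gaussian moments. Up to $O_P(n^{-1/2})$, we may set $E=0$ and take expectations. Odd moments vanish, and $\mathbb E\,\psi(\tau)\psi(\tau')^T=a^2I_p$ for standard Gaussian vectors with cross-covariance $aI_d$. ∎

The last lemma is the classical regression limit, in which $\Phi$ is observed. Write
$$\Lambda_H(w)=\exp\big(\tfrac12\langle H,w\rangle-\tfrac14\|H\|_F^2\big)$$
for the likelihood ratio of $H+\Xi_k$ to $\Xi_k$. Put $f_m=\min(\Lambda_H,m)$.

**Lemma 4.** *Fix $U$ and $B_0$, with $U^TB_0=0$ and $\|B_0\|^2\le\bar\theta$. Let $\Pi$ be a deterministic $p\times k$ orthonormal frame with $B_0\Pi=0$. Let $H_n\to H$ be positive semidefinite $k\times k$ matrices. Let $L$ be the likelihood ratio of $(X,\Phi)$ for*
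$$B=B_0+V(\sqrt D\,H_n/n)^{1/2}\Pi^T\quad\text{against}\quad B=B_0,$$
*where $V$ is a uniform frame orthogonal to the columns of $U$ and $B_0$. Under $B_0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \mathbb E\big|L-f_m(\Pi^TW(\Phi)\Pi)\big|=0 .$$
*In particular, $L=\Lambda_H(\Pi^TW(\Phi)\Pi)+o_P(1)$.*

*Proof.* Put $\Gamma=\Pi^T\Psi$. Condition on a $\Phi$ with $\|\Gamma\Gamma^T/n-I\|\le n^{-1/4}$. The excluded set has vanishing probability under both hypotheses.

Let $Y$ hold the coordinates of $X\Gamma^T(\Gamma\Gamma^T)^{-1/2}$ orthogonal to the columns of $U$ and $B_0$. It is standard Gaussian under the null. Under the alternative it is shifted by $VJ$, where $J^TJ/\sqrt D\to H$. Hence $S_n=(Y^TY-DI)/\sqrt D$ tends in law to $\Xi_k$ under the null, and to $H+\Xi_k$ under the alternative.

By (F1),
$$\mathbb EL^2=\mathbb E\,e^{\langle VJ,V'J\rangle}\le e^{\|H\|_F^2/2}+o(1)=\mathbb E\Lambda_H(\Xi_k)^2+o(1).$$
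The limit under the alternative gives $\mathbb E[Lf_m(S_n)]\to\mathbb E[(\Lambda_Hf_m)(\Xi_k)]$. Expanding the square,
$$\limsup_n\mathbb E\big(L-f_m(S_n)\big)^2\le\mathbb E\big[(\Lambda_H-f_m)(\Xi_k)^2\big].$$
The right side tends to zero as $m\to\infty$, and these estimates are uniform over the retained $\Phi$.

Finally, remove the conditioning. Since $B_0\Pi=0$, the component of $X\Gamma^T$ along the columns of $U$ and $B_0$ is $O_P(\sqrt n)$. So $\Pi^TW(\Phi)\Pi=S_n+o_P(1)$. ∎

### E. Proof of Theorem 2

**Part (a).** Work under $\mathbb P_0$. Take $L$ from Lemma 4, conditionally on $U$, with $B_0=0$ and $\Pi=I$. Then
$$d\mathbb P_H/d\mathbb P_0=\mathbb E[L\mid X].$$
We must therefore find the posterior law of $W(\Phi)$.

Let $S=X^TX$, with ordered orthonormal eigenvectors $e_j$. The posterior density of $\Phi$ is proportional to
$$e^{-(1+\lambda)\|\Phi\|_F^2/2}\;\mathbb E_U\,e^{\sqrt\lambda\langle U,X\Phi^T\rangle}.$$
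It depends only on $\|\Phi\|_F$ and the eigenvalues of $\Phi S\Phi^T$. It is thus invariant under $\Phi\mapsto O\Phi$, and under changing the sign of any $\Phi e_j$. Let $\Phi^1,\Phi^2$ be independent posterior draws.

*Step 1: $\max_{j>d}|\Phi e_j|^2=o_P(n)$.* Put $Y=U^TX/\sqrt{1+\lambda}$. Gaussian conditioning gives
$$\Phi=\sqrt{\lambda/(1+\lambda)}\;Y+(1+\lambda)^{-1/2}N,$$
where $N$ is standard Gaussian and independent of $(X,U)$. We have $\max_j|Ne_j|^2=O_P(\log n)$, so it remains to treat $Y$.

Write $S=S_0+(1+\lambda)Y^TY$, where $S_0$ is a Wishart matrix independent of the standard Gaussian $Y$. For $\operatorname{Im}z>0$, the Marchenko–Pastur law [25] gives $n^{-1}Y(S_0/n-z)^{-1}Y^T\to\mathsf m(z)I_d$ in probability, where
$$z=-\frac1{\mathsf m}+\frac\gamma{1+\mathsf m}.$$
By the Woodbury identity, the Stieltjes transform of the measure
$$\frac1{nd}\sum_j|Ye_j|^2\,\delta_{e_j^TSe_j/n}$$
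tends to $(1/\mathsf m+1+\lambda)^{-1}$. This measure therefore converges weakly in probability.

An atom of the limit at $x$ requires $\mathsf m(x+i\epsilon)\to-1/(1+\lambda)$ as $\epsilon\downarrow0$. This forces $x=(1+\lambda)(1+\gamma/\lambda)$. By (F3), the eigenvalues with $j>d$ lie, with probability tending to one, in a compact interval strictly below this point. The limit has no atom in that interval, so the largest mass there tends to zero.

*Step 2: overlaps of the two draws.* Averaging over the signs of the $\Phi^1e_j$ gives
$$\mathbb E_{\rm signs}\big\|\Phi^1(I-\widehat P)(\Phi^2)^T\big\|_F^2=\sum_{j>d}|\Phi^1e_j|^2|\Phi^2e_j|^2=o_P(n^2).$$
Let $O_a$ be the orthogonal polar factor of $\Phi^a\widehat\Phi^T$, and put $\bar\Phi^a=O_a^T\Phi^a$. By left invariance of the posterior, $O_1$ and $O_2$ are independent Haar matrices, independent of $(X,\widehat\Phi,\bar\Phi^1,\bar\Phi^2)$.

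Lemma 3 gives $\bar\Phi^a\widehat\Phi^T/n\to\sqrt\rho\,I_d$. Thus $\Upsilon=[\widehat\Phi;\bar\Phi^1;\bar\Phi^2]$ satisfies
$$\frac{\Upsilon\Upsilon^T}n\to R\otimes I_d,\qquad R=\begin{bmatrix}1&\sqrt\rho&\sqrt\rho\\ \sqrt\rho&1&\rho\\ \sqrt\rho&\rho&1\end{bmatrix}.$$

*Step 3: the joint limit.* The law of $(\Delta,\Upsilon)$ is invariant under $(\Delta,\Upsilon)\mapsto(Q^T\Delta Q,\Upsilon Q)$ for all $Q\in O(n)$. By (F2), we can write $\Upsilon=A_nN$, with $N$ standard Gaussian and $A_n\to(R\otimes I_d)^{1/2}$.

Let $\Gamma=[\Psi(\widehat\Phi);\Psi(\bar\Phi^1);\Psi(\bar\Phi^2)]$. Its columns are even quadratic polynomials in the columns of $N$, with common coefficients of size $O_P(1)$. Hence $\Gamma N^T=O_P(\sqrt n)$ and $\Gamma\Gamma^T/n\to(R_{ab}^2)\otimes I_p$.

Apply Lemma 2 with $\mathcal G=\sigma(\Upsilon)$ and $\mathcal E$ the row space of $\Upsilon$. The limiting GOE blocks have correlations $R_{ab}^4$, so
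$$\big(\widehat W,\,W(\bar\Phi^1),\,W(\bar\Phi^2)\big)\Rightarrow\big(\Xi,\ \rho^2\Xi+\sqrt{1-\rho^4}\,\Xi^1,\ \rho^2\Xi+\sqrt{1-\rho^4}\,\Xi^2\big),\tag{5}$$
where $\Xi,\Xi^1,\Xi^2$ are independent copies of $\Xi_p$.

*Step 4: averaging over the posterior.* For a function $f$ on symmetric matrices, define
$$\bar f(w)=\mathbb E_{O,\Xi}\,f\big(\rho^2\pi(O)w\pi(O)^T+\sqrt{1-\rho^4}\,\Xi\big).$$
The value $\bar f(\widehat W)$ depends only on $X$. Note that $W(\Phi^a)=\pi(O_a)W(\bar\Phi^a)\pi(O_a)^T$. For bounded continuous $f$, conditional independence of the draws and (5) give
$$\mathbb E\Big(\mathbb E[f(W(\Phi))\mid X]-\bar f(\widehat W)\Big)^2=\mathbb E\prod_{a=1}^2\big(f(W(\Phi^a))-\bar f(\widehat W)\big)\to0 .$$
Taking $f=f_m$ and using Lemma 4,
$$\lim_m\limsup_n\ \mathbb E\Big|\frac{d\mathbb P_H}{d\mathbb P_0}-\bar f_m(\widehat W)\Big|=0 .$$

The functions $\bar f_m$ increase to $\bar\Lambda_H$, uniformly on compact sets by Dini's theorem, and $\widehat W$ is tight. Integrating out $\Xi$ shows that $\bar\Lambda_H(\widehat W)$ is the integral in (3). Finally, $\bar\Lambda_H$ is the likelihood ratio of the stated limit experiment. Joint convergence of the likelihood ratios gives convergence of the experiments [26, Ch. 9].

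**Part (b).** Choose $k>1$ and $\epsilon>0$ with $k(1+\epsilon)\lambda<\sqrt\gamma$. For large $K$, the event
$$\mathcal D=\Big\{\Phi\Phi^T\preceq(1+\epsilon)nI,\ \ \sum_i|\tau_i|^8\le Kn\Big\}$$
has probability tending to one. Restrict both hypotheses to $\mathcal D$, and let $L_0,L_1$ be the resulting densities of $X$ relative to pure noise. It suffices to prove $\mathbb E(L_1-L_0)^2\to0$ under pure noise.

Let primes denote an independent copy of $(U,B,\Phi)$, and let $\mathbb I$ indicate that both copies lie in $\mathcal D$. Then
$$\mathbb E(L_1-L_0)^2=\mathbb E\Big[\mathbb I\,e^{T}\big(e^{R_1+R_2+R_3}-e^{R_1}-e^{R_2}+1\big)\Big].\tag{6}$$
Here $T=\lambda\langle U\Phi,U'\Phi'\rangle$, $R_1=\sqrt\lambda\langle B\Psi,U'\Phi'\rangle$, $R_2=\sqrt\lambda\langle U\Phi,B'\Psi'\rangle$ and $R_3=\langle B\Psi,B'\Psi'\rangle$.

Drop the eighth-moment restriction, and apply (F1) to the polar factor of $\Phi'$. This gives
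$$\mathbb E\,\mathbb I e^{kT}\le\mathbb E\exp\Big(\tfrac12(1+o(1))\,k^2(1+\epsilon)^2\lambda^2n\,\|U^TU'\|_F^2\Big).$$
Applying (F1) to $U'$ shows that the right side is bounded.

Each $R_j$ is a sum of boundedly many terms $b_nw\sum_iY_i$. Here $b_n\to0$, and $w$ is an entry of $[U,V]^T[U',V']$. The $Y_i$ are independent of one another and of $w$, have mean $0$ and variance $1$, and satisfy $\sum_iY_i^2\le Cn$ when $\mathbb I=1$. In particular $R_j\to0$ in probability.

The inequality $e^{x-x^2}\le1+x+x^2$ gives $\mathbb E\,\mathbb I e^{a\sum_iY_i}\le e^{C'na^2}$ for every real $a$. By (F1) and Hölder's inequality, every fixed exponential moment of $R_j$ on $\{\mathbb I=1\}$ is eventually bounded. So the last factor in (6), multiplied by $\mathbb I$, tends to zero in every $L^m$ with $m<\infty$. One more application of Hölder's inequality completes the proof. ∎

### F. Proof of Theorem 3

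*Step 1: the strong directions.* Given $\Phi$, the law of $X$ is invariant under right rotations that fix the rows of $\Phi$ and $\Psi$. The matrix $\widetilde\Phi$ is equivariant under these rotations.

By (F2) and Lemma 3, we can apply Lemma 2 with $\mathcal G=\sigma(\Phi,\widetilde\Phi)$, with $\mathcal E$ the row space of $[\Phi;\widetilde\Phi;\Psi]$, and with $\Gamma=\widetilde\Psi-\rho_n\Psi$. Both $\Gamma\Delta\Gamma^T$ and $\Gamma\Delta\Psi^T$ are therefore $O_P(n^{3/2})$.

Next, $X\Psi^T=nB+Z\Psi^T+O_P(\sqrt n)$. Independence of $Z$ and $\Phi$ gives
$$B^TZ\Psi^T=O_P(\sqrt n),\qquad \Psi(Z^TZ-DI)\Psi^T=O_P(n^{3/2}).$$
Thus $\Psi\Delta\Psi^T=n^2B^TB+O_P(n^{3/2})$, and
$$W(\widetilde\Phi)=\rho_n^2H+O_P(1).\tag{7}$$
Weyl's inequality proves the claim for $k\le r$.

*Step 2: the weak directions.* Let $\Pi_0$ hold the first $r$ eigenvectors of $H$, and let $\Pi$ hold the others. Put $B_0=B\Pi_0\Pi_0^T$ and $H_w=\operatorname{diag}(h_{r+1},\dots,h_p)$.

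Under $B_0$, apply Lemma 2 with $\mathcal E$ the row space of $[\Phi;\widetilde\Phi;\Pi_0^T\Psi]$ and $\Gamma=[\Pi^T\Psi;\Pi^T\widetilde\Psi]$. Its hypotheses again follow from (F2) and Lemma 3. It shows that
$$\big(\Pi^TW(\Phi)\Pi,\ \Pi^TW(\widetilde\Phi)\Pi\big)$$
converges to a pair of GOE matrices with correlation $\rho^2$.

Randomizing the left singular vectors of $B-B_0$ as in Lemma 4 does not change the law of $(X^TX,\Phi)$. Lemma 4 and Le Cam's third lemma [26, Ch. 6] therefore give, under $B$,
$$\Pi^TW(\widetilde\Phi)\Pi\Rightarrow\rho^2H_w+\Xi_{p-r}.$$

By (7), the eigenvalues of the block $\Pi_0^TW(\widetilde\Phi)\Pi_0$ diverge, while the off-diagonal block is $O_P(1)$. Taking a Schur complement shows that the lowest $p-r$ eigenvalues of $W(\widetilde\Phi)$ differ from those of the weak block by $o_P(1)$. ∎

### G. Proofs of the Corollaries

Every parameter sequence has a subsequence to which Theorem 3 applies. Worst-case limits can therefore be computed along such sequences.

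**Corollary 1.** If $r\ge1$, then $\operatorname{tr}\widehat W\to\infty$ in probability. Otherwise $\operatorname{tr}\widehat W\Rightarrow N(\rho^2\sum_kh_k,\,2p)$. This gives the level and the power.

For optimality, take $H=(h/p)I_p$. The leading term of (3) is then an increasing function of $\operatorname{tr}\widehat W$, and its limit in law has mean one. The Neyman–Pearson lemma gives the bound. ∎

**Corollary 2.** Let $u<1$. Take $\rho^2H=u\sqrt p\,aa^T$, with $a$ uniform on the unit sphere of $\mathbb R^p$. By (F1), the experiment that observes $\rho^2H+\Xi_p$ satisfies
$$1+\chi^2=\mathbb E\,e^{u^2p(a^Ta')^2/2}\le(1-u^2)^{-1/2}.$$
The random conjugation cannot increase $\chi^2$. By the Bretagnolle–Huber inequality, the two testing errors sum to at least $1/(2(1+\chi^2))$.

For a finitely supported prior, the minimal sum of errors is $\mathbb E_0\min(1,\bar L)$, where $\bar L$ is the averaged likelihood ratio. By (3), it converges to its value in the limit experiment. Approximating the uniform prior by finitely supported ones proves the lower bound.

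Let $u>1$. In Theorem 3, the $r$ divergent eigenvalues pass the cutoff. The limit of the remaining block is $\Xi_{p-r}$ plus a positive semidefinite matrix of rank $s-r\le s_0$, whose nonzero eigenvalues are at least $u\sqrt p$.

As $p\to\infty$, its $(s-r+1)$-th eigenvalue is at most $\|\Xi_{p-r}\|=(2+o_P(1))\sqrt p$. A fixed number of spikes of size $u\sqrt p$ produces that many eigenvalues equal to $(u+1/u+o_P(1))\sqrt p$ [9]. Larger spikes can only increase these eigenvalues. So exactly $s$ eigenvalues pass the cutoff, with probability tending to one uniformly over the class. ∎

**Corollary 3.** Work in the aligned basis, and put $v_j=\widetilde\Psi^Ta_j/\sqrt n$. By Lemma 3, these vectors are asymptotically orthonormal, $\widehat Pv_j=o_P(1)$, and $Mv_j/\sqrt n=\rho Ba_j+o_P(1)$. By (7),
$$\frac{\sqrt D\,\ell_j}n=\rho^2\theta_j+o_P(1),\qquad \frac{|Mv_j|^2}n=\rho^2\theta_j+o_P(1),\qquad \frac{|Xv_j|^2}n=\gamma+\rho^2\theta_j+o_P(1).$$

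With the notation of Step 1 in Appendix F, write $\widetilde\Psi=\rho_n\Psi+\Gamma_\parallel+\Gamma_\perp$. Given $\mathcal G$, the law of $Z$ is invariant under rotations of $\mathcal E^\perp$. Each of the three terms therefore contributes $O_P(\sqrt n)$ to $B^TZ\widetilde\Psi^T$. It follows that $\langle Mv_j,Zv_j\rangle=o_P(n)$.

Adding the $j$-th direction thus changes the squared error by
$$|Xv_j|^2-2\langle Xv_j,Mv_j\rangle+o_P(n)=n(\gamma-\rho^2\theta_j)+o_P(n)=D-\sqrt D\,\ell_j+o_P(n).$$
Both assertions follow. ∎
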